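\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\large Stabilization of a Linearized Crystallization Model:\\ A Proof by Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the linearized model of a continuous crystallizer, in which a transport equation with positive speed is coupled to a scalar integro-differential equation. We give a short proof of the theorem of Zuyev and Benner that their feedback law, with a gain above an explicit threshold, makes this model well posed and exponentially stable. The scalar state is attached to the size distribution as an exponential tail. The closed-loop operator then becomes the generator of translations plus a bounded operator. We also find the best rate in their decay estimate, and show that a misprint in the operator form of their feedback amounts to a shift of the gain.
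\end{abstract}

\section{Introduction}

Population balance models of crystallization describe the growth of particles by a transport equation whose inflow depends on the state of the liquid phase~\cite{VR2001,Q2008}. Their feedback control therefore leads to hyperbolic equations that are coupled to ordinary differential equations both at the boundary and inside the domain.

Weighted $L^2$-norms are standard Lyapunov functionals for hyperbolic systems~\cite{BC2016}. Zuyev and Benner used such a norm to design a feedback law for a linearized continuous crystallizer. Their main result~\cite[Theorem~1]{ZB2021} states that the closed-loop system is well posed and exponentially stable. Its proof makes the boundary condition homogeneous, obtains dissipativity by integration by parts, and applies the Lumer--Phillips theorem and Gr\"onwall's inequality. Closedness of the operator and the range condition are asserted there without proof. The latter is a solvability statement for an integro-differential boundary value problem. For port-Hamiltonian systems with finite-dimensional boundary controllers, Augner and Jacob showed that dissipativity implies generation of a semigroup~\cite[Theorem~3.1]{AJ2014}, again by checking a range condition. We know of no later proof of the theorem in~\cite{ZB2021}.

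Another way to treat a boundary condition is to extend the state beyond the boundary and restrict a known semigroup to an invariant subspace. This is Lord Kelvin's method of images, which Bobrowski developed for generation theorems and applied to the McKendrick population model~\cite{B2010}. Isometric representations of contraction semigroups by translations go back to Lax and Phillips~\cite{LP1967}.

The aim of this paper is to prove the theorem of Zuyev and Benner by one explicit extension of this kind. Our observation is that their Lyapunov norm is the ordinary $L^2$-norm of a single function on a half-line, and that their boundary condition says that this function has no jump. Well-posedness and decay then follow together from the bounded perturbation theorem. There is no closedness or range condition to check, no boundary term to compute, and no differential inequality to integrate. The model and the controller are those of~\cite{ZB2021}. The feedback is displayed there in two forms that disagree by a misprint; Remark~\ref{rem} shows that our proof settles both.

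\section{Continuous Crystallization Model}

Let $w(x,t)$, $s(t)$, and $u(t)$ be the deviations of the crystal size distribution, the solute concentration, and the feed concentration from a steady state. The linearized model~\cite[Eq.~(4)]{ZB2021} is
\begin{equation}\label{model}
\begin{aligned}
&\partial_t w=-g(x)w'+v\psi(x)w-q(x)s,\qquad x\in[0,\ell],\\
&w(0,t)=\alpha s(t),\\
&\dot s=-k_0s+k_1w(\ell,t)+\int_0^\ell\theta w\,dx+bu,
\end{aligned}
\end{equation}
where a prime denotes the spatial derivative and $q$ is the product written $g_c\bar n'$ in~\cite{ZB2021}. All quantities are real. We assume only that
\begin{equation}\label{ass}
g\in C^1[0,\ell],\quad g>0\ \text{on }[0,\ell],\quad \psi,q,\theta\in L^\infty(0,\ell),\quad b\ne0.
\end{equation}
The constants $v,\alpha,k_0,k_1$ are arbitrary. Conditions~\eqref{ass} hold under the standing assumptions of~\cite[Section~2]{ZB2021}, where the growth rate is positive and continuously differentiable, the flow rate is positive, and the classification functions are piecewise continuous.

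\section{Control Design}

Fix $\bar\rho>0$, $\gamma>0$, $\varkappa\in\mathbb R$, and $h\in C[0,\ell]$. The weight and the feedback law of~\cite[Eqs.~(10) and~(8)]{ZB2021} are
\begin{gather}
\rho(x)=\bar\rho\exp\left\{-\int_0^x\frac{2v\psi(\zeta)+g'(\zeta)+h(\zeta)}{g(\zeta)}\,d\zeta\right\},\label{rho}\\
u=-\frac1{\gamma b}\left(\varkappa s+\int_0^\ell(\gamma\theta-\rho q)w\,dx+\gamma k_1w(\ell,t)\right).\label{feedback}
\end{gather}
The state $\xi=(w,s)$ belongs to the Hilbert space $H=L^2(0,\ell)\times\mathbb R$ with the norm
$$
\|\xi\|^2=\int_0^\ell\rho w^2\,dx+\gamma s^2 .
$$
When~\eqref{feedback} is inserted into~\eqref{model}, the terms with $k_1$ and $\theta$ cancel. This leaves the Cauchy problem
\begin{equation}\label{cauchy}
\dot\xi=\tilde A\xi,\qquad \xi(0)=\xi_0\in H,
\end{equation}
where $\tilde A$ has the domain $D=\{(w,s)\in H : w\in H^1(0,\ell),\ w(0)=\alpha s\}$ and
$$
\tilde A(w,s)=\left(-gw'+v\psi w-qs,\ \ -\Bigl(k_0+\frac\varkappa\gamma\Bigr)s+\frac1\gamma\int_0^\ell\rho qw\,dx\right).
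$$
We divide the damping coefficient $k_0+\varkappa/\gamma$ into two parts,
\begin{equation}\label{nu}
\nu=\frac{\bar\rho g(0)\alpha^2}{2\gamma},\qquad \delta=k_0+\frac\varkappa\gamma-\nu .
\end{equation}

\section{Stability Analysis}

The proof uses two textbook facts.

\begin{itemize}
\item[(T)] The translations $z\mapsto z(\cdot-t)$, $t\ge0$, form a $C_0$-semigroup of contractions on every closed subspace $X\subset L^2(-\infty,L)$ that they leave invariant. The generator is $z\mapsto-z'$ with the domain $X\cap H^1(-\infty,L)$. Indeed, $(z(\cdot-t)-z)/t$ converges in $L^2$ as $t\downarrow0$ exactly when $z\in H^1$, and the limit is $-z'$ (cf.~\cite[Section~II.2]{EN2000}).

\item[(P)] If $A_0$ generates a $C_0$-semigroup of contractions and $Q$ is bounded, then $A_0+Q$, with the domain of $A_0$, generates a $C_0$-semigroup, and $\|e^{t(A_0+Q)}\|\le e^{t\|Q\|}$ \cite[Theorem~III.1.3]{EN2000}. This semigroup is the sum of the Picard series for the variation of constants formula, whose $n$-th term has norm at most $(t\|Q\|)^n/n!$.
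\end{itemize}

We now state the main result.

\begin{theorem}\label{thm1}
Assume~\eqref{ass}, and let $\bar\rho>0$, $\gamma>0$, $\varkappa\in\mathbb R$, $h\in C[0,\ell]$. Then $\tilde A$ generates a $C_0$-semigroup on $H$, so that~\eqref{cauchy} is well posed, and its mild solutions $\xi(t)=e^{t\tilde A}\xi_0$ satisfy
\begin{equation}\label{decay}
\|\xi(t)\|\le e^{-\omega t}\|\xi_0\|\qquad\text{for all }\xi_0\in H,\ t\ge0,
\end{equation}
with $\omega=\min\{\frac12\min_{[0,\ell]}h,\ \delta\}$. In particular, $\omega>0$ and the zero solution is exponentially stable if
\begin{equation}\label{cond}
h>0\ \text{on }[0,\ell]\qquad\text{and}\qquad \varkappa>\frac{\bar\rho g(0)\alpha^2}{2}-\gamma k_0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Splitting.} The function $r=\sqrt{\rho g}$ is positive and Lipschitz, and~\eqref{rho} gives $gr'=-(v\psi+h/2)r$ almost everywhere. Hence $\tilde A=A_0+P$ on $D$, where
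$$
A_0\xi=\left(-\frac gr\,(rw)',\ -\nu s\right),\qquad
P\xi=\left(-\frac h2w-qs,\ -\delta s+\frac1\gamma\int_0^\ell\rho qw\,dx\right).
$$
The operator $P$ is bounded on $H$, and the two terms with $q$ cancel in its quadratic form:
\begin{equation}\label{form}
\langle P\xi,\xi\rangle=-\frac12\int_0^\ell\rho hw^2\,dx-\delta\gamma s^2\le-\omega\|\xi\|^2 .
\end{equation}

\emph{The operator $A_0$ generates translations.} Let $\tau(x)=\int_0^x d\zeta/g(\zeta)$ be the usual travel time along characteristics. It is a $C^1$-diffeomorphism of $[0,\ell]$ onto $[0,L]$, where $L=\tau(\ell)$. To $\xi=(w,s)$ we assign the function $z=U\xi$ on $(-\infty,L)$ given by
\begin{equation}\label{U}
z(\tau(x))=r(x)w(x)\quad(0<x<\ell),\qquad z(y)=r(0)\,\alpha s\,e^{\nu y}\quad(y<0).
\end{equation}
Suppose that $\alpha\ne0$, so that $\nu>0$. By $dy=dx/g$ and~\eqref{nu},
$$
\int_0^Lz^2\,dy=\int_0^\ell\rho w^2\,dx,\qquad
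\int_{-\infty}^0z^2\,dy=\frac{\bar\rho g(0)\alpha^2s^2}{2\nu}=\gamma s^2 .
$$
Thus $U$ is an isometry of $H$ onto the closed subspace
$$
X=\{z\in L^2(-\infty,L): z\text{ is a constant multiple of }e^{\nu y}\text{ for }y<0\},
$$
which is invariant under $z\mapsto z(\cdot-t)$, $t\ge0$. The function $z$ lies in $H^1(-\infty,L)$ exactly when $w\in H^1(0,\ell)$ and the two pieces in~\eqref{U} agree at $0$, that is, when $\xi\in D$. In that case, differentiating~\eqref{U} gives $z'(\tau(x))=g(x)(rw)'(x)$ on the first piece and $z'=\nu z$ on the second. This says that $-z'=UA_0\xi$. By~(T), the operator $A_0$ with the domain $D$ generates a $C_0$-semigroup of contractions.

If $\alpha=0$, then $\nu=0$ and the two components decouple. The same argument applies to $w$ alone, with $X$ consisting of the functions that vanish for $y<0$, while $s$ stays constant. The conclusion about $A_0$ is unchanged.

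\emph{Adding $P$.} By~(P), $\tilde A$ generates a $C_0$-semigroup. For $\lambda>0$, inequality~\eqref{form} gives
$$
\|(P+\lambda I)\xi\|^2\le\bigl(\lambda^2-2\lambda\omega+\|P\|^2\bigr)\|\xi\|^2 .
$$
The bound in~(P) with $Q=P+\lambda I$ therefore yields
$$
\|e^{t\tilde A}\|=e^{-\lambda t}\,\|e^{t(A_0+P+\lambda I)}\|
\le\exp\Bigl\{t\Bigl(\sqrt{\lambda^2-2\lambda\omega+\|P\|^2}-\lambda\Bigr)\Bigr\}.
$$
The right-hand side tends to $e^{-\omega t}$ as $\lambda\to\infty$, which proves~\eqref{decay}.
\end{proof}

The last step is a classical device: the limit of $\|P+\lambda I\|-\lambda$ is the logarithmic norm of Dahlquist and Lozinskii (see~\cite{B2019}).

The extension~\eqref{U} also explains the gain threshold. For $\alpha\ne0$, the number $\nu$ is the only exponent for which a tail matching the boundary value has the energy $\gamma s^2$. Translating this tail damps $s$ at the rate $\nu$, and~\eqref{cond} requires the actual damping $k_0+\varkappa/\gamma$ to be larger. The next result shows that this requirement is exact for~\eqref{decay}. It does not concern estimates with a constant factor greater than one.

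\begin{theorem}\label{thm2}
Under the assumptions of Theorem~\ref{thm1}, the number $\omega$ in~\eqref{decay} cannot be increased. Hence~\eqref{decay} holds with some positive rate if and only if~\eqref{cond} holds.
\end{theorem}

\begin{proof}
Let $\xi=(w,s)\in H$ with $w=0$ near $x=\ell$. Then $U\xi$ vanishes near $L$, so $\|e^{tA_0}\xi\|=\|\xi\|$ for small $t$. The variation of constants formula gives $e^{t\tilde A}\xi=e^{tA_0}\xi+tP\xi+o(t)$, and thus
$$
\|e^{t\tilde A}\xi\|^2=\|\xi\|^2+2t\langle P\xi,\xi\rangle+o(t)\qquad(t\downarrow0).
$$
If~\eqref{decay} holds with a rate $\omega_1$, it follows that $\langle P\xi,\xi\rangle\le-\omega_1\|\xi\|^2$. Taking $\xi=(0,1)$ in~\eqref{form}, we get $\omega_1\le\delta$. Taking $s=0$ and letting $w$ be the indicator of an interval that shrinks to $x\in(0,\ell)$, we get $\omega_1\le h(x)/2$. Since $h$ is continuous, $\omega_1\le\omega$.
\end{proof}

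\begin{remark}\label{rem}
Theorem~1 of~\cite{ZB2021} is written in the variables $(\eta,s)=(w-\alpha s,s)$. This substitution is an isometry of $H$ onto the state space used there, and it maps $D$ onto the domain used there. So for the feedback~\eqref{feedback}, that theorem is the case~\eqref{cond} of Theorem~\ref{thm1}. Its additional hypothesis $\rho\in C^1[0,\ell]$ is not needed.

The functional $K$ in~\cite[Eq.~(16)]{ZB2021} is introduced as the operator form of~\eqref{feedback}, but its displayed formula has $\eta$ where~\eqref{feedback} requires $\eta+\alpha s$. Read literally, it is~\eqref{feedback} with $\varkappa$ replaced by
$$
\varkappa-\alpha m,\qquad m=\gamma k_1+\int_0^\ell(\gamma\theta-\rho q)\,dx .
$$
Theorems~\ref{thm1} and~\ref{thm2} allow every real gain, so they cover this reading too. The closed loop is always well posed, and~\eqref{decay} holds with a positive rate exactly when~\eqref{cond} holds with $\varkappa-\alpha m$ in place of $\varkappa$.

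Thus the literal statement is true if $\alpha m\le0$, and false for gains just above the threshold if $\alpha m>0$. The second case does occur. In the notation of~\cite{ZB2021}, take $\psi\equiv-1$ and $\phi\equiv0$, with $\alpha$, $g_c$, $\bar n$, $k_v$, and $\rho_0-\bar c$ positive. Formulas (3) and (5) there give $q<0$ and
$$
k_1+\int_0^\ell\theta\,dx=\frac{k_v\,v\,(\rho_0-\bar c)(1-\varepsilon)\,\ell^4}{4\varepsilon}>0,
$$
where $\varepsilon\in(0,1)$ is the steady-state void fraction. Hence $\alpha m>0$, and $K$ has to be understood as~\eqref{feedback}.
\end{remark}

\section{Preferential Crystallization Model}

The second theorem of~\cite{ZB2021} is an a priori estimate for a model with two enantiomers. It is independent of the first and involves no existence claim. We include it for completeness; the proof is the calculation of~\cite{ZB2021} in pointwise form, and we claim no simplification here. The system is
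\begin{equation}\label{pref}
\begin{aligned}
&\partial_tw_k=-\bar G_k(1+g_k\sigma)w_k'+\psi w_k-g_k\bar n_k\sigma,\qquad x\in(0,\ell),\\
&w_k(0,t)=\alpha_k\sigma(t),\qquad k=1,2,\qquad\dot\sigma=u,
\end{aligned}
\end{equation}
where $\bar G_k>0$, $g_k$, $\alpha_k$ are constants and $\psi,\bar n_k\in L^\infty(0,\ell)$. For positive numbers $\gamma,\varkappa,\bar\rho_k$ and positive functions $h_k\in C[0,\ell]$, put
\begin{align*}
\rho_k(x)&=\bar\rho_k\exp\left\{-\frac1{\bar G_k}\int_0^x(2\psi+h_k)\,d\zeta\right\},\\
F_k&=g_k\int_0^\ell\bigl(2\bar n_k+(h_k+2\psi)w_k\bigr)\rho_kw_k\,dx\\
&\qquad-\bar G_k(1+g_k\sigma)\bar\rho_k\alpha_k^2\sigma+\bar G_kg_k\rho_k(\ell)w_k^2(\ell,t).
\end{align*}
We have restored the square in the last term of $F_k$, which is missing in~\cite[Eq.~(33)]{ZB2021}.

\begin{theorem}
With these assumptions, let $u=-\varkappa\sigma/2+(F_1+F_2)/(2\gamma)$. Along every classical solution of~\eqref{pref}, the functional
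$$
W=\frac12\sum_{k=1}^2\int_0^\ell\rho_kw_k^2\,dx+\frac\gamma2\sigma^2
$$
satisfies $W(t)\le e^{-\mu t}W(0)$, where $\mu=\min\{\min h_1,\min h_2,\varkappa\}$.
\end{theorem}

\begin{proof}
Since $\bar G_k\rho_k'=-(2\psi+h_k)\rho_k$, the density $E_k=\rho_kw_k^2$ satisfies
$$
\partial_tE_k+\bar G_k(1+g_k\sigma)E_k'=-h_kE_k-g_k\sigma\bigl(2\bar n_k+(h_k+2\psi)w_k\bigr)\rho_kw_k
$$
for almost every $x$. Integrating and using $E_k(0,t)=\bar\rho_k\alpha_k^2\sigma^2$, we obtain
$$
\frac d{dt}\int_0^\ell E_k\,dx=-\int_0^\ell h_kE_k\,dx-\bar G_kE_k(\ell,t)-\sigma F_k,\qquad k=1,2.
$$
Adding these two identities to $\frac d{dt}(\gamma\sigma^2)=-\varkappa\gamma\sigma^2+\sigma(F_1+F_2)$ gives $\dot W\le-\mu W$. So $e^{\mu t}W$ is nonincreasing.
\end{proof}

\section{Conclusions}

Under the feedback of Zuyev and Benner, the linearized continuous crystallizer is a bounded perturbation of a translation semigroup, and the quadratic form of the perturbation is diagonal. This gives well-posedness and exponential decay at once (Theorem~\ref{thm1}), as well as the best rate in the estimate~\eqref{decay} (Theorem~\ref{thm2}). As in~\cite{ZB2021}, these results concern the linearization; stability of the nonlinear continuous crystallizer is not addressed.

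\end{document}
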